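# Half-Balanced Contrastive Losses Merge Classes: Sharp Imbalance Thresholds under Long-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervised contrastive loss can be balanced over its negatives and over its anchors. Balancing both yields a regular simplex at the optimum, but it is unknown whether either step helps on its own. We show that each step alone can give distinct classes exactly the same representation, on data where the unbalanced loss keeps all classes apart. This affects head classes as well as tail classes. For both half-balanced objectives, which include balanced contrastive learning (BCL), we determine the smallest imbalance ratio at which this happens, over all class distributions, as the number of classes $K$ grows. The two thresholds coincide, and they equal $2e-1+2\sqrt{e^2-e}\approx 8.76$ at temperature $\tau=1$. For BCL we also give a guarantee for every $K$, and we show that the threshold is $(1+o(1))\frac{2e}{\tau}(1+e^{1/\tau}/K)$ as $\tau\to0$ and $K\tau\to\infty$.

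## 1 Introduction

On balanced data, the supervised contrastive loss (SCL; Khosla et al., 2020) is minimized when the classes collapse to the vertices of a regular simplex (Graf et al., 2021). Long-tailed data distort this geometry. BCL (Zhu et al., 2022) responds by averaging the negatives within each class. Jeong et al. (2026) showed that this does not restore the regular simplex. They restored it by also averaging the anchors within each class, a step they call structural balancing (SB). The resulting objective is FBCL.

This suggests a progression in which each balancing step removes part of the distortion. We ask whether that is so: *can one balancing step make the optimum worse than no balancing, and how much imbalance does this take?* We consider the most severe failure, in which two classes receive the same center and no classifier on these features can distinguish them.

The answer is governed by the *mismatch* between the weight of a class as an anchor and its weight as a negative. The two weights agree in SCL and in FBCL. In BCL and SCL+SB, which we call *half-balanced*, their ratio varies across classes by the full imbalance ratio.

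Our contributions are as follows:

- **Head classes merge too.** In any class distribution, BCL merges two classes of equal size if that size exceeds $8e^{2/\tau}$ times the average (Theorem 1).
- **A sharp threshold over all distributions.** As $K\to\infty$, both half-balanced objectives first lose rank, and first merge classes, at the same explicit imbalance ratio $R^*(\tau)$. The corresponding ratio for SCL is infinite (Theorem 2).
- **The role of temperature.** BCL has a full-rank optimum whenever the imbalance ratio is below $2e/\tau-4$, and the constant $2e$ is optimal. We also find the asymptotic threshold jointly in $\tau$ and $K$ (Theorem 3).

## 2 Related Work

**Balanced contrastive objectives.** Jeong et al. (2026) proved that under imbalance the regular simplex minimizes FBCL but neither SCL nor BCL. They left the optimum of BCL uncharacterized, and they studied SCL+SB empirically, under the name PB+SB. Roh et al. (2026) and Li et al. (2026) study other rebalanced contrastive objectives. We are not aware of an earlier result showing that a half-balanced objective merges classes.

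**Minority collapse.** Fang et al. (2021) discovered that tail classes can merge under extreme imbalance. For cross-entropy, Hong and Ling (2023) found the sharp threshold for two class sizes. Dang et al. (2024) obtained thresholds for nonnegative features, including a regime in which the entire solution vanishes. For contrastive losses, Yi et al. (2025) and Nguyen et al. (2026) give conditions for minority collapse with one majority class and equal minority classes. These two works weight both anchors and negatives by class frequency. Our thresholds range over all class distributions, and the collapse they describe needs no dominant class: every class may hold an $O(1/K)$ share of the data.

**Convex formulations.** We use the Gram-matrix relaxation and optimality conditions that Behnia and Thrampoulidis (2024) developed for SCL. Uniqueness, and symmetry between classes of equal size, appear there and in Vock et al. (2026) and Nguyen et al. (2026). The last work also proves the rank bound $K-1$. Lemma 1 adapts these known arguments and the Jensen bounds of Graf et al. (2021) and Jeong et al. (2026). We also use two classical facts: the conditional positive definiteness of $-\log(u+u')$ (Berg et al., 1984), and the chord bound for concave functions, known as the Edmundson–Madansky inequality.

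## 3 Preliminaries

We work in the full-class setting of Jeong et al. (2026), at an arbitrary temperature $\tau>0$, and write $\beta=1/\tau$. There are $K\ge3$ classes. Class $y$ has index set $\mathcal B_y$ and size $B_y\ge2$. The average size is $\bar B$, and the *imbalance ratio* is $\max_yB_y/\min_yB_y$. The features $z_i\in\mathbb S^{h-1}$ are free variables, and $h\ge K-1$.

**Definition 1 (Objectives).** Given coefficients $a_y,b_y,c_y$, let $A=\sum_ya_y$ and $C=\sum_yc_y$. Define $\mathcal L=\frac1A\sum_y\frac{a_y}{B_y}\sum_{i\in\mathcal B_y}\ell^{(i)}$, where

$$
\ell^{(i)}=-\beta\alpha_i+\log\Big(\frac{b_y}{B_y-1}\sum_{l\in\mathcal B_y\setminus\{i\}}e^{\beta z_i\cdot z_l}+\sum_{k\ne y}\frac{c_k}{B_k}\sum_{l\in\mathcal B_k}e^{\beta z_i\cdot z_l}\Big)
$$

and $\alpha_i$ is the average of $z_i\cdot z_l$ over $l\in\mathcal B_y\setminus\{i\}$. The *mismatch* of class $y$ is $\mu_y=(a_y/A)/(c_y/C)$. We consider four objectives.

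| Objective | What is balanced | $a_y$ | $b_y$ | $c_y$ | $\mu_y$ |
|---|---|---|---|---|---|
| SCL | neither | $B_y$ | $B_y-1$ | $B_y$ | $1$ |
| BCL | negatives | $B_y$ | $1$ | $1$ | $B_y/\bar B$ |
| SCL+SB | anchors | $1$ | $B_y-1$ | $B_y$ | $\bar B/B_y$ |
| FBCL | both | $1$ | $1$ | $1$ | $1$ |

In all four cases $c_y/2\le b_y\le c_y$. By Lemma 1 below, every minimizer collapses each class to a center, and the Gram matrix $G^*$ of the centers is unique and has rank at most $K-1$.

**Definition 2 (Critical ratios).** Two classes *merge* if their optimal centers coincide. For a given objective, $R_K^{\rm merge}(\tau)$ is the infimum of the imbalance ratio over all class sizes for which some two classes merge. Similarly, $R_K^{\rm rank}(\tau)$ is the infimum over all class sizes for which $\operatorname{rank}G^*<K-1$.

Below $R_K^{\rm rank}$, the centers form a possibly irregular $(K-1)$-simplex for every class distribution.

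## 4 Representation Geometry of Half-Balanced Objectives

Section 4.1 shows that a large mismatch forces merging. Section 4.2 finds the sharp threshold for many classes, and Section 4.3 treats finite $K$.

### 4.1 Merging under an arbitrary class distribution

Let $\mathcal E$ be the set of positive semidefinite $K\times K$ matrices with unit diagonal. For $G\in\mathcal E$, put

$$
E_{yk}=e^{\beta G_{yk}},\qquad \Gamma_y=b_ye^\beta+\sum_{k\ne y}c_kE_{yk},\qquad u_y=\frac{a_y}{c_y\Gamma_y},\qquad F(G)=\sum_ya_y\log\Gamma_y .
$$

**Lemma 1 (Class-level problem).** The function $F$ has a unique minimizer $G^*$ on $\mathcal E$. The minimizers of $\mathcal L$ are exactly the class-collapsed configurations whose centers have Gram matrix $G^*$. A matrix $G\in\mathcal E$ equals $G^*$ if and only if there is $S\succeq0$ with

$$
SG=0,\qquad S_{yk}=c_yc_k(u_y+u_k)E_{yk}\quad(y\ne k). \tag{1}
$$

Both $G^*$ and $S$ are continuous in the coefficients. Moreover, $\operatorname{rank}G^*\le K-1$ and $R_K^{\rm rank}\le R_K^{\rm merge}$.

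**Theorem 1.** Let $k\ne k'$ be classes of equal size. If they do not merge, then

$$
\tfrac1{11}e^{-6/\tau}\le\mu_k\le 8e^{2/\tau}.
$$

In particular, BCL merges them if $B_k>8e^{2/\tau}\bar B$ or $B_k<\frac1{11}e^{-6/\tau}\bar B$.

The proofs are in Appendices A.1 and A.2. The bounds depend neither on $K$ nor on the shape of the distribution. A half-balanced objective can therefore separate equally frequent classes only within a fixed window around the average frequency.

### 4.2 The sharp imbalance threshold

For $q\in[0,1]$ and $\omega\in[0,1)$, let

$$
\Phi(q,\omega)=\frac{(1+\omega)(1+q\omega)}{(1-\omega^2)^{q}\,(1-\omega+q\omega)} .
$$

With $\omega_q=\sqrt{1-e^{-\beta/(1-q)^2}}$, define

$$
R^*(\tau)=\min_{0\le q<1}\Phi(q,\omega_q),\qquad R_0(\tau)=\Phi(0,\omega_0)=\big(e^{\beta/2}+\sqrt{e^\beta-1}\big)^2 .
$$

**Theorem 2.** Fix $\tau>0$. For both BCL and SCL+SB,

$$
\lim_{K\to\infty}R_K^{\rm rank}(\tau)=\lim_{K\to\infty}R_K^{\rm merge}(\tau)=R^*(\tau).
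$$

For every rational $R>R^*(\tau)$ and all large $K$, some distribution with two class sizes in ratio $R$ merges a constant fraction of all classes into one point. These are the tail classes for BCL and the head classes for SCL+SB. For SCL, in contrast, $R_K^{\rm rank}(\tau)\to\infty$.

On these distributions, SCL keeps all classes apart, one balancing step merges many of them, and both steps together give the regular simplex.

**Proposition 1 (Values of the threshold).** We have $R^*(1)=R_0(1)=2e-1+2\sqrt{e^2-e}$, and $R^*(\tau)=(1+o(1))\,2e/\tau$ as $\tau\to0$.

The ratio $R_0$ is itself a sharp threshold, for the head classes of BCL.

**Proposition 2 (Majority collapse).** Consider BCL with a fixed number $m\ge2$ of equal head classes, each $R\ge1$ times as large as each of the other $K-m$ classes. For all large $K$, the head classes merge if $R>R_0(\tau)$, and they do not merge if $R<R_0(\tau)$.

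The proofs are in Appendices A.3–A.5 and A.7. For the lower bound in Theorem 2, we deform a balanced distribution into the given one. Until a critical time, the Gram matrix has an explicit logarithmic form. At that time, a change of variables makes the relevant quantities concave, so that distributions with two class sizes are asymptotically extremal.

### 4.3 Dependence on temperature and the number of classes

**Theorem 3.** For BCL, every $K\ge3$ and every $\tau>0$,

$$
R_K^{\rm rank}(\tau)\ \ge\ \min\Big\{e^{1/\tau},\ \Big(\frac{2e}{\tau}-4\Big)\max\Big(1,\frac{e^{1/\tau}}K\Big)\Big\}\ \ge\ \frac{2e}\tau-4 . \tag{2}
$$

Moreover, as $\tau\to0$ and $K\tau\to\infty$, both $R_K^{\rm rank}(\tau)$ and $R_K^{\rm merge}(\tau)$ equal

$$
(1+o(1))\,\frac{2e}{\tau}\Big(1+\frac{e^{1/\tau}}K\Big). \tag{3}
$$

The proof is in Appendix A.6. Lowering the temperature gives exponential protection against merging only once $\tau$ falls below about $1/\log K$. Above that point, the protection is linear in $1/\tau$.

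## 5 Numerical Examples

The following examples for BCL evaluate our formulas; no network was trained. The first two use the pair $(t,M)$ of Lemma 4 in the appendix.

- For $\tau=1$ and $K=100$, two head classes that are 17 times as large as the other 98 classes merge. Here $(t,M)\approx(0.177,\,0.0498)$.
- For $\tau=0.2$, with 650 equal head classes and 350 equal tail classes, all tail classes merge at every imbalance ratio of at least 48. Here $(t,M)\approx(0.130,\,2400)$.
- For $\tau=0.07$ and $K=1000$, Eq. (2) excludes any loss of rank for imbalance ratios up to $10^5$.

## 6 Discussion

Our results concern global minimizers with unconstrained features and $h\ge K-1$. They do not address training dynamics or an added classification loss. The critical ratios are worst-case quantities, and a particular distribution may tolerate more imbalance. The constants in Theorem 1 are not optimized.

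Temperature does not affect whether the regular simplex is optimal, but it decides how badly BCL can miss it. At $\tau=1$, the value used in the analysis of Jeong et al. (2026), an imbalance ratio of 9 can merge classes. At $\tau=0.07$, the value used in their large-scale experiments, the class sizes of ImageNet-LT lie far inside the safe range.

## 7 Conclusion

Balancing the negatives and balancing the anchors are not independent improvements. Either step alone creates a mismatch that can merge classes at both ends of the distribution. With many classes, both half-balanced objectives fail at the same explicit imbalance ratio, while the two matched objectives do not fail at any fixed ratio.

## A Theoretical Framework and Proofs

### A.1 Reduction to the class-level problem

**Proof of Lemma 1.** Since $b_y>0$, the function $\log\Gamma_y$ is strictly convex in $(G_{yk})_{k\ne y}$. Hence $F$ is strictly convex on the compact convex set $\mathcal E$. Its minimizer is unique, and therefore continuous in the coefficients.

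The identity matrix is strictly feasible, so the KKT conditions characterize the minimizer. The derivative of $F$ in the variable $G_{yk}=G_{ky}$ is $\beta c_yc_k(u_y+u_k)E_{yk}$, and the multipliers of the diagonal constraints are free. This gives (1). The equation $SG=0$ forces

$$
S_{yy}=-\sum_{k\ne y}S_{yk}G_{yk}, \tag{4}
$$

so $S$ is also unique and continuous.

As $S\neq0$, we have $\operatorname{rank}G^*\le K-1$. If equality holds, then $S=vv^\top$, where $v$ has positive entries and spans $\ker G^*$. The kernel then contains no difference of two coordinate vectors, so no two classes merge.

Finally, let $\bar z_k$ be the class means of any feature configuration. Jensen's inequality and $\alpha_i\le1$ give

$$
\ell^{(i)}\ge\log\Big(b_y+e^{-\beta\alpha_i}\sum_{k\ne y}c_ke^{\beta z_i\cdot\bar z_k}\Big)\ge\log\Big(b_y+e^{-\beta}\sum_{k\ne y}c_ke^{\beta z_i\cdot\bar z_k}\Big).
$$

The second inequality is strict unless $\alpha_i=1$. The right side is convex in $z_i$, so averaging gives $\mathcal L\ge F(\bar G)/A-\beta$. Here $\bar G\in\mathcal E$ is the Gram matrix of the means with its diagonal raised to 1. Equality holds exactly under class collapse. Since $h\ge K-1$, the matrix $G^*$ is realizable, which completes the proof. ∎

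From now on $G=G^*$, and $\zeta_1,\dots,\zeta_K$ are the optimal centers. The equation $SG=0$ means that $\sum_kS_{yk}\zeta_k=0$ for every $y$. By uniqueness, $G$, $u$ and $S$ are invariant under exchanging two classes of equal size.

### A.2 Proof of Theorem 1

Subtracting the equations of rows $k$ and $k'$ gives $(S_{kk}-S_{kk'})(\zeta_k-\zeta_{k'})=0$. If the classes do not merge, then $S_{kk}=S_{kk'}=2c_k^2u_kE_{kk'}$.

Put $\tilde E_l=E_{kl}$ for $l\ne k$, and $\tilde E_k=E_{kk'}$. Row $k$ of $S$ then sums to $c_k(u_kX+Y)$, where

$$
X=\sum_lc_l\tilde E_l\ge Ce^{-\beta},\qquad Y=\sum_l\frac{a_l}{\Gamma_l}\tilde E_l\ge e^{-2\beta}\frac AC .
$$

The bound on $Y$ uses $\Gamma_l\le Ce^\beta$. By (4),

$$
\mathbf 1^\top S\mathbf 1=\sum_{y\ne l}S_{yl}(1-G_{yl})\le4\sum_yc_yu_y\sum_{l\ne y}c_lE_{yl}\le4A .
$$

The Cauchy–Schwarz inequality for $S$ says $(\sum_lS_{kl})^2\le S_{kk}\,\mathbf 1^\top S\mathbf 1$. Therefore

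$$
(u_kX+Y)^2\le8Au_kE_{kk'} . \tag{5}
$$

Since $b_k\le c_k$ and $E_{kk'}\le e^\beta$, we have $E_{kk'}\Gamma_k\le e^\beta X$. Dropping $Y$ from (5) gives

$$
a_k/c_k=u_k\Gamma_k\le 8Ae^\beta/X\le8e^{2\beta}A/C ,
$$

which is the upper bound.

Dropping $u_kX$ instead gives $u_k\ge e^{-5\beta}A/(8C^2)$. Also $c_k=c_{k'}\le C/2$, so $\Gamma_k\ge e^{-\beta}(C-c_k/2)\ge\frac34Ce^{-\beta}$. Hence $\mu_k\ge\frac3{32}e^{-6\beta}>\frac1{11}e^{-6\beta}$. ∎

### A.3 Critical class distributions

The class-level problem makes sense for real class sizes $B_y\ge2$, which we now allow. Suppose that $S$ has rank one, so that $S=vv^\top$ with $v>0$. Define

$$
\nu_y=v_y/c_y,\qquad \rho_y=\beta-\log\frac{\nu_y^2}{2u_y}.
$$

By (1), for all $y$ and $k$,

$$
\beta G_{yk}=\log\frac{\nu_y\nu_k}{u_y+u_k}+\rho_y\mathbb 1_{y=k}. \tag{6}
$$

We call the class sizes *critical* if $S$ has rank one and $\min_y\rho_y=0$.

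**Lemma 2 (Loss of rank passes through a critical distribution).** If $\operatorname{rank}G<K-1$ for some class sizes with imbalance ratio $R$, then there are critical class sizes with imbalance ratio at most $R$.

*Proof.* Suppose first that $S$ has rank one and all $\rho_y>0$. For $x\ne0$ with $\sum_yx_y=0$, Eq. (6) and Frullani's integral give

$$
\beta x^\top Gx=\int_0^\infty\Big(\sum_yx_ye^{-su_y}\Big)^2\frac{ds}s+\sum_y\rho_yx_y^2>0 .
$$

Thus $\operatorname{rank}G=K-1$ in this case.

Now consider the sizes $B_{\min}+s(B_y-B_{\min})$ for $s\in[0,1]$. Their imbalance ratio is at most $R$. Let $P$ be the set of $s$ at which $S$ has rank one and all $\rho_y>0$. At $s=0$ the optimum is the regular simplex by symmetry, and $\rho_y=\beta K/(K-1)$. So $0\in P$, whereas $1\notin P$.

The set $P$ is open in $[0,1]$. Indeed, rank $K-1$ of $G$ persists under small perturbations and forces $S$ to have rank one, and $\rho$ is then continuous. At the least $s\notin P$, continuity shows that $S$ has rank one and all $\rho_y\ge0$. These sizes are critical. ∎

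For critical sizes, fix $j$ with $\rho_j=0$. Rescale all $a_y$ by a common factor so that $u_j=1$, which changes none of $G$, $\mu$ and $\rho$. Then $\nu_j^2=2e^\beta$. Put

$$
V=\sum_kv_k,\qquad p_k=\frac{v_k}V,\qquad w_k=\frac{u_k-1}{u_k+1}\in(-1,1).
$$

We write $\mathbb E$ for expectation over a class drawn from $p$. Symbols without a subscript refer to this class, and $w'$ is an independent copy of $w$.

**Lemma 3 (Identities at a critical distribution).** For critical sizes, $0\le\rho_y\le4\beta$ for every $y$, and

$$
\beta=-\mathbb E\log(1-w)-\mathbb E\log(\nu/\nu_j), \tag{7}
$$

$$
\log(\nu_y/\nu_j)=\mathbb E\log(1-w_yw)-\log(1-w_y)-p_y\rho_y, \tag{8}
$$

$$
\beta=-\mathbb E\log(1-ww')+\sum_kp_k^2\rho_k, \tag{9}
$$

$$
\frac{a_y}{c_y}=\frac{\nu_yV}2\Big[\mathbb E\frac{2u_y}{u_y+u}+p_y\Big(\frac{b_y}{c_y}e^{\rho_y}-1\Big)\Big]. \tag{10}
$$

Moreover, either all $w_k\ge0$ (Case I) or all $w_k\le0$ (Case II).

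*Proof.* We have $u_y+u_k=\frac{2(1-w_yw_k)}{(1-w_y)(1-w_k)}$. Hence (6) gives, for all $y$ and $k$,

$$
\beta G_{jk}=\beta+\log(\nu_k/\nu_j)+\log(1-w_k), \tag{11}
$$

$$
\beta G_{yk}=\beta G_{jy}+\beta G_{jk}-\beta-\log(1-w_yw_k)+\rho_y\mathbb 1_{y=k}. \tag{12}
$$

Since $Gp=0$, averaging (11) over $k$ gives (7). Averaging (12) over $k$ gives

$$
\beta G_{jy}=\beta+\mathbb E\log(1-w_yw)-p_y\rho_y . \tag{13}
$$

Comparing (13) with (11) gives (8), and averaging (13) over $y$ gives (9). Eq. (10) follows from $a_y/c_y=u_y\Gamma_y$, Eq. (6), and $u_ye^\beta=\nu_y^2e^{\rho_y}/2$.

Setting $k=y$ in (12) gives $\rho_y=2\beta(1-G_{jy})+\log(1-w_y^2)\le4\beta$. Substituting (13) into this identity gives

$$
(1-2p_y)\rho_y=H(\log u_y),\qquad H(s)=s-2\,\mathbb E\log\frac{e^s+u}{1+u}.
$$

The centers are unit vectors with $\sum_kp_k\zeta_k=0$, so $p_y\le1/2$. Therefore $H(\log u_y)\ge0$ for all $y$. The function $H$ is strictly concave and $H(0)=0$, so it cannot be nonnegative at points on both sides of $0$. ∎

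Below, $r$ denotes a class maximizing $|w_k|$, and $\omega=|w_r|$. In Case I with $\omega>0$, we define $q\in[0,1]$ by $\mathbb Ew=(1-q)\omega$. Every concave function $\varphi$ on $[0,\omega]$ then satisfies the chord bound

$$
\mathbb E\varphi(w)\ge q\varphi(0)+(1-q)\varphi(\omega). \tag{14}
$$

### A.4 A certificate for merging

Split the classes into group 1, with $m\ge2$ classes, and group 2, with $n\ge2$ classes. Assume that sizes are equal within each group. For such distributions, subscripts 1 and 2 refer to the groups. Put

$$
\kappa=\frac{mc_1}{nc_2},\qquad\gamma(t)=\frac{nt^2-1}{n-1},\qquad\Lambda(M)=\log\frac{(1+M)^2}{4M},
$$

$$
\Gamma_1(t)=(b_1+(m-1)c_1)e^\beta+nc_2e^{-\beta t},\qquad\Gamma_2(t)=b_2e^\beta+(n-1)c_2e^{\beta\gamma(t)}+mc_1e^{-\beta t}.
$$

Note that $\Lambda(M)=\Lambda(1/M)$, that $\Lambda$ increases on $[1,\infty)$, and that $\Lambda(R_0)=\beta$.

**Lemma 4.** Suppose that $t\in(0,1)$ and $M>0$ satisfy

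$$
\kappa=\frac{2M}{1+M}\,t\,e^{\beta(t+\gamma(t))}, \tag{15}
$$

$$
\Lambda(M)\ge\beta(1+2t+\gamma(t)). \tag{16}
$$

Then all classes of group 1 merge if $\mu_2/\mu_1=M\Gamma_2(t)/\Gamma_1(t)$. If $M>1$, they also merge for every larger value of $\mu_2/\mu_1$, with $b$ and $c$ unchanged.

*Proof.* Place group 1 at a unit vector $\zeta$. Place group 2 at the points $-t\zeta+\sqrt{1-t^2}\,\xi_l$, where $\xi_1,\dots,\xi_n$ form a regular simplex in $\zeta^\perp$. The inner products within group 2 are $\gamma(t)$, and $u_2/u_1=M$. The off-diagonal entries required by (1) take three values:

$$
s_{11}=2c_1^2u_1e^\beta,\qquad s_{12}=c_1c_2u_1(1+M)e^{-\beta t},\qquad s_{22}=2c_2^2u_1Me^{\beta\gamma(t)}.
$$

Eq. (15) says that $ms_{12}=nts_{22}$. Eq. (16) says that $d:=s_{12}^2/s_{22}-s_{11}\ge0$.

Let $v$ equal $s_{12}/\sqrt{s_{22}}$ on group 1 and $\sqrt{s_{22}}$ on group 2. Let $N$ equal $mI-\mathbf 1\mathbf 1^\top$ on the block of group 1 and zero elsewhere. Then $S=vv^\top+dN$ is positive semidefinite and has the required off-diagonal entries. Both summands annihilate the configuration, so it is optimal by Lemma 1.

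If $M>1$, increase $M$ and keep (15) valid by decreasing $t$. Then (16) persists, while $M\Gamma_2/\Gamma_1$ varies continuously and tends to infinity. This proves the last claim. ∎

### A.5 Proofs of Theorem 2 and Proposition 2

The function $\Phi$ is increasing in $\omega$, and $\Phi(q,\omega_q)\ge e^{\beta q/(1-q)^2}(1+\omega_0)^2$. Since $R_0=e^\beta(1+\omega_0)^2$, the minimum defining $R^*$ is attained in $[0,1/2)$, and $R^*>1$.

**Proof of Theorem 2.**

*Stage 1: Lower bound.* Fix $R$, and suppose that for infinitely many $K$ there are critical sizes with imbalance ratio at most $R$. Constants in $O(\cdot)$ depend only on $R$ and $\tau$.

We have $Ce^{-\beta}/2\le\Gamma_y\le Ce^\beta$. Hence the ratios $u_y/u_k$ are bounded, and $\omega$ is bounded away from 1. The ratios $v_y/v_k=S_{yl}/S_{kl}$, for $l\ne y,k$, are also bounded. Thus $\max_kp_k=O(1/K)$. Using $\frac{2u_y}{u_y+u}=\frac{(1+w_y)(1-w)}{1-w_yw}$, Lemma 3 gives

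$$
-\mathbb E\log(1-ww')=\beta+O(1/K), \tag{17}
$$

$$
\frac{\mu_r}{\mu_j}=(1+O(1/K))\,\frac{1+w_r}{1-w_r}\;e^{\mathbb E\log(1-w_rw)}\;\frac{\mathbb E\frac{1-w}{1-w_rw}}{\mathbb E(1-w)} . \tag{18}
$$

In particular, $\omega>0$ for large $K$. Pass to a subsequence on which the same case holds.

In Case I, the functions $\log(1-\omega w)$ and $\frac{1-w}{1-\omega w}$ are concave in $w$. By (14),

$$
\mathbb E\log(1-\omega w)\ge(1-q)\log(1-\omega^2),\qquad\mathbb E\frac{1-w}{1-\omega w}\ge\frac{1+q\omega}{1+\omega}.
$$

As $\mathbb E(1-w)=1-\omega+q\omega$, Eq. (18) gives $\mu_r/\mu_j\ge(1-o(1))\Phi(q,\omega)$. Applying (14) to each variable in (17) gives

$$
-(1-q)^2\log(1-\omega^2)\ge\beta-o(1).
$$

Every limit point of $(q,\omega)$ therefore has $q<1$ and $\omega\ge\omega_q$. Hence $\mu_r/\mu_j\ge R^*-o(1)$.

In Case II, we have $ww'\le w_rw\le\omega^2$. Eq. (17) then gives $-\mathbb E\log(1-w_rw)\ge\beta-o(1)$ and $\omega\ge\omega_0-o(1)$. The last fraction in (18) is at most $1/(1-\omega^2)$. Since $w_r=-\omega$,

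$$
\mu_j/\mu_r\ge(1-o(1))(1+\omega)^2e^\beta\ge R_0-o(1)\ge R^*-o(1).
$$

In both cases $\max\mu/\min\mu\ge R^*-o(1)$. For BCL and SCL+SB, this quotient is the imbalance ratio, so $R\ge R^*$. For SCL it equals 1, which is a contradiction. By Lemma 2, $\liminf R_K^{\rm rank}\ge R^*$ for the half-balanced objectives, and $R_K^{\rm rank}\to\infty$ for SCL.

*Stage 2: Upper bound.* Fix two integer class sizes in ratio $R>R^*$, and choose $q\in(0,1/2)$ with $\Phi(q,\omega_q)<R$. Let group 1 be the tail for BCL and the head for SCL+SB, so that $\mu_2/\mu_1=R$. Set

$$
t_q=\frac q{1-q}\in(0,1),\qquad M_q=\frac{1+\omega_q}{1-\omega_q},\qquad\kappa_q=(1+\omega_q)\,t_q\,e^{\beta t_q(1+t_q)} .
$$

Choose $m$ and $n$ with $m+n=K$ and $\kappa\to\kappa_q$. In the limit $K\to\infty$, where $\gamma(t)=t^2$, the pair $(t_q,M_q)$ satisfies (15), and it satisfies (16) with equality. Furthermore,

$$
M_q\frac{\Gamma_2(t_q)}{\Gamma_1(t_q)}\to M_q\,\frac{e^{\beta t_q^2}+\kappa_qe^{-\beta t_q}}{\kappa_qe^\beta+e^{-\beta t_q}}=M_q\,e^{\beta t_q(1+t_q)}\,\frac{1+(1+\omega_q)t_q}{1+t_q/(1-\omega_q)}=\Phi(q,\omega_q).
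$$

Now fix $M$ slightly larger than $M_q$. The limiting form of (15) has a solution slightly smaller than $t_q$. There, the limiting form of (16) is strict, and the limit of $M\Gamma_2/\Gamma_1$ is still below $R$. The solutions of (15) for finite $K$ converge to this solution, so both strict inequalities hold for large $K$. By Lemma 4, group 1 merges. Thus $\limsup R_K^{\rm merge}\le R^*$, and $R_K^{\rm rank}\le R_K^{\rm merge}$ completes the proof. ∎

**Proof of Proposition 2.** Let group 1 be the head, so that $\mu_2/\mu_1=1/R$ and $\kappa=m/n\to0$.

Suppose $R>R_0$. Choose a compact interval around $1/R$ on which $\Lambda>\beta$. Uniformly for $M$ in this interval, the solution of (15) is $t=O(1/n)$, Eq. (16) holds for large $n$, and $\Gamma_2/\Gamma_1\to1$. By the intermediate value theorem, some such $M$ has $M\Gamma_2/\Gamma_1=1/R$. Lemma 4 applies.

Conversely, suppose that the head classes merge at $\zeta$ for infinitely many $K$. Let $-t$ be the common inner product of $\zeta$ with the tail centers. The equation of a head row shows that the tail centers sum to $-nt\zeta$, so their mutual inner products are $\gamma(t)$. Put $M=u_2/u_1$, and define $s_{11},s_{12},s_{22}$ as in Lemma 4.

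Since $S\succeq0$, its diagonal entries are at least $s_{11}$ on group 1 and at least $s_{22}$ on group 2. Taking inner products of the row equations with $\zeta$ gives

$$
nts_{12}\ge ms_{11},\qquad ms_{12}\ge nts_{22},
$$

where the first inequality shows $t>0$ and is used to obtain the second. Their product is (16). As $M$ is bounded away from $0$ and $\infty$, the second inequality also gives $t=O(1/n)$. Hence $\Gamma_2/\Gamma_1\to1$ and $M\to1/R$. In the limit, (16) becomes $\Lambda(R)\ge\beta$, that is, $R\ge R_0$. ∎

### A.6 Proof of Theorem 3

For BCL we have $b_y=c_y=1$ and $\nu=v$. By Lemma 2, it suffices to prove the lower bounds for the imbalance ratio $R$ of critical sizes.

*Stage 1: Monotonicity.* For $k\ne l$, the equation $(Gp)_k=(Gp)_l$ and Eq. (6) give

$$
0=\beta(p_k-p_l)(1-G_{kl})+\sum_{y\ne k,l}p_y\Big[\log\frac{v_k}{v_l}-\log\frac{u_k+u_y}{u_l+u_y}\Big].
$$

If $u_k\ge u_l$, it follows that

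$$
1\le\frac{v_k}{v_l}\le\max_y\frac{u_k+u_y}{u_l+u_y}. \tag{19}
$$

Indeed, violating the lower bound would make the preceding expression negative, and violating the upper bound would make it positive.

*Stage 2: Case II.* Here $u_j=1$ is maximal and $u_r$ is minimal. By (19), $v_r$ is minimal. Put $\eta=v_r/v_j$. Since $w\le0$, Eq. (7) gives $\eta\le e^{-\beta}$, and in particular $r\ne j$. Eq. (19) also gives $u_r\le\frac{2u_r}{1+u_r}\le\eta$. Using $a_r=u_r\Gamma_r$ and $e^\beta=v_j^2/2$,

$$
\frac{a_r}{v_r}=\frac{u_rv_j}{2\eta}+\frac{v_ju_r}{1+u_r}+\sum_{y\ne j,r}\frac{v_yu_r}{u_r+u_y}\le\frac{v_j}2+\frac{v_r}2+\sum_{y\ne j,r}\frac{v_y}2=\frac V2 .
$$

By (10), $a_j/v_j\ge V/2$. Hence $R\ge a_j/a_r\ge1/\eta\ge e^\beta$.

*Stage 3: Case I.* Now $v_j$ is minimal, by (19). Eq. (7) gives $\beta\le-\mathbb E\log(1-w)$, so $\omega>0$. Define

$$
\varepsilon=1-\omega=e^{-\lambda},\qquad x=(1-q)\lambda,\qquad D=\mathbb E(1-w)=q+(1-q)\varepsilon,\qquad Q=(1+\omega)^{1-q}e^{q\lambda}.
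$$

Applying (14) to $\log(1-w)$ and to the expectation in (8) gives

$$
\beta\le-\mathbb E\log(1-w)\le x,\qquad v_r/v_j\ge Qe^{-p_r\rho_r}. \tag{20}
$$

We first bound $Q/D$. Since $q\lambda=D\lambda-\varepsilon x$ and $e^s\ge es$, we have $e^{q\lambda}\ge eD\lambda e^{-\varepsilon x}$. Also $(1+\omega)^{1-q}\ge(2-\varepsilon)(1-q)$ and $\varepsilon\le e^{-x}$. Therefore

$$
\frac QD\ge2ex\Big(1-\frac\varepsilon2\Big)e^{-\varepsilon x}\ge2ex-e^{1-x}(2x^2+x)\ge2e\beta-4 . \tag{21}
$$

The last step holds because $e^{1-x}(2x^2+x)$ is maximized over $x\ge0$ at $x=(3+\sqrt{17})/4$, where it is less than $3.8$.

Since $u_r$ is maximal, Eq. (10) gives

$$
R\ge\frac{a_r}{a_j}\ge\frac{v_r}{v_j}\cdot\frac{1-p_r+p_re^{\rho_r}}D . \tag{22}
$$

By convexity, $1-p_r+p_re^{\rho_r}\ge e^{p_r\rho_r}$. With (20), this gives $R\ge Q/D$.

We also bound the two parts of (22) separately. Jensen's inequality, (7) and (20) give $Kp_j=\mathbb E(v_j/v)\ge e^{\beta-x}$. As $e^{\rho_r}=u_rv_j^2/v_r^2$ and $u_r=(1+\omega)e^\lambda$,

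$$
\frac{v_r}{v_j}\,p_re^{\rho_r}=p_ju_r\ge Q\,\frac{e^\beta}K .
$$

Next, (22) implies $v_r/v_j\le R$. Together with $p_j\le1/K$, this gives $p_r\le R/K$. By (20) and $\rho_r\le4\beta$, we get $(v_r/v_j)(1-p_r)\ge Q\,(1-(1+4\beta)R/K)$. Thus

$$
R\ge\frac QD\Big[\frac{e^\beta}K+\max\Big(0,\,1-\frac{(1+4\beta)R}K\Big)\Big]. \tag{23}
$$

Stage 2, the bound $R\ge Q/D$, and Eqs. (21) and (23) prove the first inequality in (2). For the second, note that $e^\beta-2e\beta\ge-2e\log2>-4$, and that $e^\beta<3\le K$ whenever $2e\beta<4$.

*Stage 4: Asymptotic lower bound.* Let $\beta\to\infty$ and $K/\beta\to\infty$, and put $T=2e\beta(1+e^\beta/K)$. We may assume $R\le T$. Since $T=o(e^\beta)$, Case I holds.

If $K\le e^{2\beta/3}$, the first term of (23) already gives $R\ge(1-o(1))T$. If $K>e^{2\beta/3}$, then $(1+4\beta)R/K=O(\beta^2e^{-\beta/3})$, and (23) gives the same bound.

*Stage 5: Asymptotic upper bound.* Let group 1 consist of $m=\lceil2eK/\beta\rceil$ tail classes, so that $\kappa=(1+o(1))2e/\beta$. Fix $\delta>0$ and take $M=4e^{\beta+2+\delta}$.

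For $t=s/\beta$ with $s$ bounded, we have $\beta\gamma(t)\to0$, and (15) reads $se^s=e+o(1)$. Its solution is therefore $t=(1+o(1))/\beta$. Eq. (16) holds eventually, because $\Lambda(M)\ge\beta+2+\delta$ while its right side is $\beta+2+o(1)$.

Finally, $\Gamma_1\ge me^\beta$ and $\Gamma_2=e^\beta+(1+o(1))K$. Hence $M\Gamma_2/\Gamma_1\le(1+o(1))e^\delta T$. By Lemma 4, the tail classes merge at every larger rational imbalance ratio. Letting $\delta\to0$ proves (3). ∎

### A.7 Proof of Proposition 1

Theorems 2 and 3 give $R^*(\tau)\ge2e/\tau-4$. For $\tau<1$, the choice $q=\tau$ gives $R^*(\tau)\le2e^{1/(1-\tau)^2}(1+\tau)/\tau$. This proves the asymptotic claim.

Now let $\tau=1$ and $M_q=\frac{1+\omega_q}{1-\omega_q}$, so that $M_0=R_0$. Then

$$
\frac{\Phi(q,\omega_q)}{M_0}=\frac{e^{q/(1-q)^2}(1+q\omega_q)}{qM_0/2+(1-q/2)M_0/M_q}.
$$

We have $\omega_q\ge\omega_0>0.79$, $M_0<8.76$ and $\log M_0>2.16$. Since $q/(1-q)^2\ge q+2q^2+3q^3$, the numerator is at least

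$$
(1+q+2.5q^2+5q^3)(1+0.79q)\ge1+1.79q+3.29q^2+5q^3 .
$$

Next, $2\log\cosh(\frac12\log M_q)=(1-q)^{-2}$, and $s^{-2}\log\cosh s$ is decreasing for $s>0$. Hence $\log M_q\ge(\log M_0)/(1-q)$, which gives $M_0/M_q\le e^{-2.16q}\le1-2.16q+2.34q^2$. The denominator is therefore at most $1+1.72q+3.42q^2$.

The numerator exceeds the denominator by at least $q(0.07-0.13q+5q^2)\ge0$. Thus $R^*(1)=R_0(1)=2e-1+2\sqrt{e^2-e}$. ∎
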